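# The true stability radius under complex norm-bounded uncertainty: an unbounded gap and a polylogarithmic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous-time linear system with $K$ complex, time-varying, norm-bounded perturbation blocks, none of them repeated. The complex Matrix Cube Theorem approximates its Lyapunov stability radius within the factor $4/\pi$. We show that no constant factor is possible for the true stability radius, which can exceed the Lyapunov radius by a factor of order $\sqrt{\ln K/\ln\ln\ln K}$. We also show that the true radius is at most $C(\ln 2K)^C$ times the radius given by frequency-dependent diagonal scalings, whatever the order, block sizes and time scales of the system. Some power of $\ln K$ is necessary here. For systems in which frequency-dependent and constant scalings give the same radius, the Matrix Cube bound therefore approximates the true radius within a polylogarithmic factor.

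1. Stability radii under structured norm-bounded uncertainty
   - Motivation
   - Status of the problem
   - Results
2. Stable systems far beyond the Lyapunov radius
3. Bounding the true radius from above
4. Applications

## 1. Stability radii under structured norm-bounded uncertainty

### Motivation

We study the uncertain system
$$\dot x=\Big[A+\sum_{k=1}^K B_k\Delta_k(t)C_k\Big]x,\qquad \|\Delta_k(t)\|\le\rho, \tag{S[ρ]}$$
where

- the data are complex and $A$ is Hurwitz;
- the $\Delta_k(\cdot)$ are arbitrary measurable complex matrix functions, so there are no repeated scalar blocks;
- $\rho\ge0$ is the uncertainty level.

Equivalently, $\dot x=Ax+Bw$, $y=Cx$ and $|w_k|\le\rho|y_k|$ for all $k$. Put
$$G(s)=C(sI-A)^{-1}B,\qquad \nu(M)=\inf_D\|DMD^{-1}\|,$$
where $D=\mathrm{Diag}\{d_kI\}$ with $d_k>0$. Four radii are of interest.

- The **true radius** $\rho_T$ is the supremum of the levels at which (S[ρ]) is uniformly exponentially stable.
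- The **Lyapunov radius** $\rho_L$ is the supremum of the levels at which it has a common quadratic Lyapunov function.
- The **Matrix Cube bound** $\rho_C$ is the supremum of the levels at which
$$A^HX+XA+\rho\sum_k\big[\lambda_kC_k^HC_k+\lambda_k^{-1}XB_kB_k^HX\big]\prec0$$
has a solution $X\succ0$, $\lambda_k>0$. By the bounded real lemma, $1/\rho_C=\inf_D\sup_\omega\|DG(\mathrm i\omega)D^{-1}\|$.
- The **frequency-wise bound** $\rho_F$ is given by $1/\rho_F=\sup_\omega\nu(G(\mathrm i\omega))$. This is the margin computed in $\mu$-analysis. Clearly $\rho_C\le\rho_F$.

The complex Matrix Cube Theorem of Ben-Tal, Nemirovski and Roos [1] gives
$$\rho_C\le\rho_L\le\tfrac4\pi\rho_C. \tag{1}$$
But $\rho_L$ is only a lower bound on $\rho_T$, the quantity one wants to know. We ask how far $\rho_T$ can be from the computable bounds.

### Status of the problem

Scalings are exact for perturbations with memory. Constant scalings are exact for arbitrary time-varying operators (Megretski and Treil [2], Shamma [3]). Frequency-dependent scalings are exact for slowly varying operators (Poolla and Tikku [4]). These results say nothing about destabilization by memoryless gains.

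The upper bounds on $\rho_T/\rho_F$ known to us use constant perturbations and lose a factor of order $K$ [5]. For constant perturbations the loss is unbounded (Treil [6]), but time-varying perturbations are much stronger.

For one real gain, Megretski asked whether the circle criterion is sharp up to a constant. A matrix version of his question has a negative answer [7]. For one complex block there is no gap at all. Finally, stable switched systems may require Lyapunov functions of arbitrarily high degree [8], but this does not show that the ratio of the radii is large.

### Results

Throughout, $c$ and $C$ in estimates denote positive absolute constants.

**Theorem 1 (Gap Theorem).** *Let $S\ge1$ be an integer, let $J$ be the least integer with $16^J\ge2S$, and put $q=2J+1$. There is a system with $K=q^S$ blocks of size $1\times1$, at most $2K$ states, real diagonal $A$ and $G^T=-G$, such that*
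$$\rho_T\ge1,\qquad \rho_C=\rho_F\le\frac{16}{\sqrt S},\qquad \rho_L\le\frac{64}{\pi\sqrt S}.$$

**Theorem 2 (Polylogarithmic Bound).** *Every system (S[ρ]), of any order and with blocks of any sizes, satisfies*
$$\rho_T\le C(\ln2K)^C\rho_F.$$

Theorem 2 concerns $\rho_F$. We obtain the same bound with $\rho_C$ only for special classes of systems (Section 4), and the general case remains open.

## 2. Stable systems far beyond the Lyapunov radius

We combine $q$ uncertain gains into a cell which, on a slower time scale, acts as one gain of almost the same size. We then nest the cells $S$ times. The norm of the transfer matrix grows like $\sqrt S$, as it does for the Cauchy integral on Garnett's Cantor set.

**Proof of Theorem 1.**

**A. The cell.** Index $\mathbb C^q$ by $\theta\in\mathbb Z_q$. Write $\langle f\rangle$ for the average of the entries of $f$, and $\|f\|^2=\langle|f|^2\rangle$. Products of vectors are entrywise.

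With $\xi_\theta=e^{2\pi\mathrm i\theta/q}$, the vectors $\xi^j$, $|j|\le J$, form an orthonormal basis. Define $H\xi^j=m_j\xi^{j+1}$, where
$$m_j=\frac1{j+1}\quad(0\le j<J),\qquad m_j=\frac1j\quad(-J\le j<0),\qquad m_J=0.$$
Then $\|H\|\le1$. Also $H^T=-H$, because $m_{-j-1}=-m_j$ and $\langle\xi^i\xi^j\rangle=0$ unless $i+j=0$. Put $\epsilon=1/16$.

**Lemma 1.** *Let $0<\rho\le2$ and $y\in\mathbb C$. Let $s,w$ be bounded random vectors in $\mathbb C^q$ with $|w_\theta|\le\rho|y+s_\theta|$. Suppose that $r=-s+\epsilon Hw$ satisfies $\mathbb Er=0$ and $\mathrm{Re}\,\mathbb E\langle\bar s r\rangle=0$. Then*
$$|\mathbb E\langle w\rangle|\le\rho(1+16^{-J})|y|.$$

*Proof.* Write $\|f\|_E^2=\mathbb E\|f\|^2$ and $\alpha=\epsilon\rho\le1/8$. For deterministic $w^0$ and $s^0=\epsilon Hw^0$, the hypotheses give $\mathrm{Re}\,\mathbb E\langle\overline{(s-s^0)}\,r\rangle=0$. Hence
$$\|s-s^0\|_E\le\epsilon\|w-w^0\|_E. \tag{2}$$
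If $y=0$, taking $w^0=0$ shows that $s=w=0$. So assume $y=1$.

Choose $a$ with $|a|=\rho$ and $\mathbb E\langle w\rangle/a\ge0$. Write $w=a(1-\eta)(1+s)$ with $|1-\eta_\theta|\le1$. Then $\mathrm{Re}\,\eta_\theta\ge|\eta_\theta|^2/2$. Put $t=\|\eta\|_E$ and
$$y^0=(I-\epsilon aH)^{-1}\mathbf 1=\sum_{j=0}^J\frac{(\epsilon a\xi)^j}{j!},\qquad z^0=(I-\epsilon aH^T)^{-1}\mathbf 1=\sum_{j=0}^J\frac{(-\epsilon a\xi)^j}{j!}.$$
We have $\langle z^0\rangle=1$ and, entrywise,
$$|y^0|,|z^0|\le e^\alpha,\qquad |y^0z^0-1|\le\sum_{j>J}\frac{4^{-j}}{j!}\le4^{-J}.$$

Apply (2) with $w^0=ay^0$ and $s^0=y^0-1$. Since $w-w^0=a(1-\eta)(s-s^0)-a\eta y^0$, we get
$$\|s-s^0\|_E\le\frac{\alpha e^\alpha}{1-\alpha}\,t.$$
Next, $\mathbb Er=0$ gives $(I-\epsilon aH)\mathbb Ew=a\big(\mathbf 1-\mathbb E[\eta(1+s)]\big)$. Multiply by $z^0$ and average:
$$\mathbb E\langle w\rangle/a=1-\mathbb E\langle\eta\rangle-\mathbb E\langle\eta(y^0z^0-1)\rangle-\mathbb E\langle z^0\eta(s-s^0)\rangle.$$
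Since $\alpha e^{2\alpha}/(1-\alpha)<1/4$, the real part of the right side is at most
$$1-t^2/2+4^{-J}t+t^2/4\le1+16^{-J}.\qquad\square$$

**B. The system.** The blocks of $\Sigma_j$ are indexed by the words of length $j$ over $\mathbb Z_q$. For a shorter word $v$, let $w_v$ be the average of the inputs over all blocks that begin with $v$. Each word $v$ of length $i-1<j$ carries a state $s_v\in\mathbb C^q$, and
$$\tau_i\dot s_v=-s_v+\epsilon H(w_{v\theta})_\theta,\qquad y_{v\theta}=y_v+(s_v)_\theta,\qquad y_\emptyset=0.$$
We take the system $\Sigma_S$. Its transfer matrix is
$$G(s)=\epsilon\sum_{j=1}^S\frac{1}{1+\tau_js}\,I^{\otimes(j-1)}\otimes H\otimes P^{\otimes(S-j)},\qquad Pf=\langle f\rangle\mathbf 1,$$
so $G^T=-G$.

If $M^T=\pm M$, then $M^H=\pm\bar M$. So for every positive diagonal $D$,
$$\|M\|^2=\mathrm{spr}(M^HM)\le\|DM^HD^{-1}\|\,\|DMD^{-1}\|=\|DMD^{-1}\|^2. \tag{3}$$
Thus $1/\rho_C=1/\rho_F=\sup_\omega\|G(\mathrm i\omega)\|$.

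The vector $G(0)\mathbf 1$ has entries $\epsilon\sum_j\xi_{\theta_j}$, and the $S$ summands are orthogonal. Hence $\|G(0)\|\ge\epsilon\sqrt S$. With (1), this proves the upper bounds in the theorem, for any $\tau_j>0$.

**C. Stability.** Put $\rho_j=(1+16^{-J})^{S-j}\in[1,2]$. We choose $\tau_1,\tau_2,\dots$ in turn so that $\Sigma_j$ is uniformly exponentially stable at level $\rho_j$. The system $\Sigma_0$ has no states.

Let $x$ be the state of $\Sigma_{j-1}$, and let $v$ range over its blocks. Choose $T$ such that $|x(T)|\le|x(0)|/4$ at level $\rho_{j-1}$. Choose $\beta>0$ such that $|y_v|\le\beta|x|$. Give the state of $\Sigma_j$ the norm $\max\{|x|,\max_v\|s_v\|/\beta\}$. At level $\rho_j$,
$$\tau_j\frac d{dt}\|s_v\|\le-\frac78\|s_v\|+\frac\beta8|x|. \tag{4}$$
By (4) and Gronwall's inequality, solutions starting in the unit ball are bounded on $[0,T]$, uniformly in $\tau_j$. It suffices to show that for small $\tau_j$ their norms at time $T$ are at most $1/2$.

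Otherwise, take a sequence of counterexamples with $\tau_j\to0$. Along a subsequence, $x$ converges uniformly, and each pair $(s_v,(w_{v\theta})_\theta)$ generates a Young measure. Both $\tau_j\dot s_v$ and $\tau_j\frac d{dt}\|s_v\|^2$ tend to zero as distributions. So for almost every time the Young measure satisfies the hypotheses of Lemma 1, with $y=y_v(t)$.

The weak limit of $w_v$ therefore has modulus at most $\rho_{j-1}|y_v|$. The limit $x$ solves $\Sigma_{j-1}$ at level $\rho_{j-1}$, so $|x(T)|\le1/4$. By (4), $\limsup\|s_v(T)\|\le\beta|x(T)|/7$. This is a contradiction. Since $\rho_S=1$, the theorem follows. $\blacksquare$

## 3. Bounding the true radius from above

Suppose that a stable system has a very large $\nu(G(\mathrm i\omega_0))$. We show that constant perturbations then act on its transfer matrix almost as diagonal similarities. Stability under time-varying perturbations forces these similarities to be nearly the same at all frequencies. We find three sets of blocks such that a perturbation on any one of them changes the similarity between the other two. This is impossible at a frequency where the three sets are almost uncoupled.

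**Conventions.** We write $X\lesssim Y$ for $X\le C(\ln2K)^CY$, and $\tilde O(Y)$ for a quantity of modulus $\lesssim Y$.

A vector $\delta\in\mathbb C^K$ is identified with a diagonal matrix, and $|\delta|=\max_k|\delta_k|$. We put $M^\delta=M(I-\delta M)^{-1}$. Then
$$(M^\delta)^v=M^{\delta+v},\qquad \partial M^\delta_{kl}/\partial\delta_j=M^\delta_{kj}M^\delta_{jl}.$$

A *scaling* is the conjugation of all matrices by one positive diagonal matrix. The *edge* $e:l\to k$ has weight $M_e=M_{kl}$. Products of weights along closed walks do not depend on the scaling. We use the standard fact:

(P) If numbers $n_{kl}\in[-\infty,\infty)$ have mean at most $\kappa$ on every cycle, there are reals $p_k$ with $n_{kl}+p_k-p_l\le\kappa$ for all $k,l$.

**Proof of Theorem 2.**

### A. Reductions

**Lemma 2.** *If $\nu(M)>g>0$, there are $r\lesssim1$ vectors $w^\alpha$, not all zero, such that the vectors $y^\alpha=Mw^\alpha$ satisfy*
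$$\sum_\alpha|y_k^\alpha|^2\ge\frac{g^2}4\sum_\alpha|w_k^\alpha|^2\quad\text{for every block }k.$$

*Proof.* The inequality $M^HDM\prec g^2D$ has no solution. By the theorem of the alternative, there is a nonzero $Z\succeq0$ with $\mathrm{Tr}(MZM^H)_{kk}\ge g^2\,\mathrm{Tr}Z_{kk}$ for all $k$. Sample the $w^\alpha$ from the Gaussian distribution with covariance $Z$. Each of the $2K$ sums is within a factor 2 of its mean with probability at least $1-2e^{-cr}$. $\square$

Conversely, such vectors prove $\nu(M)\ge g/2$: sum the inequalities with weights $d_k^2$.

Fix $\omega_0$ and put $M=G(\mathrm i\omega_0)$. We first reduce to $1\times1$ blocks. Take the vectors of Lemma 2. Let $\{p_{k\beta}\}_\beta$ be an orthonormal basis of $\mathrm{span}_\alpha\{w_k^\alpha\}$. Let $q_k$ be a unit vector with $\sum_\alpha|q_k^Hy_k^\alpha|^2\ge r^{-1}\sum_\alpha|y_k^\alpha|^2$. Allow only the perturbations
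$$\Delta_k=\sum_\beta\delta_{k\beta}\,p_{k\beta}q_k^H.$$
The new system has at most $rK$ blocks of size $1\times1$. Its true radius is at least $\rho_T/\sqrt r$, and its value of $\nu$ at $\omega_0$ is at least $g/(2\sqrt r)$.

So assume that the blocks are $1\times1$ and $\rho_T>1$. We must show $\nu(M)\lesssim1$.

**Lemma 3.** *Let $|\delta|\le1/2$ and $g_{kl}=\max_\omega|G^\delta_{kl}(\mathrm i\omega)|$. The mean of $\ln g_{kl}$ on any closed walk is at most $C(\ln2K)^2$.*

*Proof.* Choose a simple cycle that maximizes
$$\text{mean}(\ln g_{kl})-2\ln(2K)\,(1+\tfrac12+\dots+\tfrac1L),$$
where $L$ is its length. Scale so that all its edges have the same weight $g$. It suffices to show $g<4$.

Any other edge between its vertices, of weight $h$, closes a cycle of length $L'<L$. Maximality gives $\ln(g/h)/L'\ge2\ln(2K)/(L'+1)$, so $h\le g/(2K)$.

At each vertex of the cycle apply the input $e^{\mathrm i\omega t}$, where $\omega$ is the maximizing frequency of its outgoing edge. Use zero input elsewhere. In the steady-state response of $G^\delta$, each output on the cycle has modulus at least $g/2$ at all times. If $g\ge4$, this is a nondecaying solution of (S[1]), which is impossible. $\square$

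By (P), $\nu(M^\delta)\le Ke^{C(\ln 2K)^2}$ for $|\delta|\le1/2$. We now rescale as in Brody's lemma [9]. Choose $\delta_*$ at which $(1/2-|\delta|)\nu(M^\delta)$ is at least half its supremum. Put $r_*=(1/2-|\delta_*|)/2$ and replace $G$ by $r_*G^{\delta_*}$.

The new value $\gamma=\nu(M)$ is at least one eighth of the old one. For $|\delta|\le1$ we have:

- **(H1)** $\nu(M^\delta)\le4\gamma$. So there is a scaling *adapted to* $\delta$, in which $\|M^\delta\|\le5\gamma$. In it, $\|M^{\delta+v}\|\le10\gamma$ whenever $|v|\le1/(10\gamma)$.
- **(H2)** A product of entries of $G^\delta$ along a closed walk of length $L$, each at its own frequency, has modulus at most $e^{\tilde O(L)}$.

Suppose that $\gamma>C(\ln2K)^C$, with $C$ as large as needed. Then $\tilde O(\gamma^a)$ is negligible against any quantity $\gtrsim\gamma^{a'}$ with $a'>a$. Note that $\ln\gamma\lesssim1$. Put $\sigma=\gamma^{-1/2}$.

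### B. Entries behave like exponentials

For a closed walk of length $L$, put $f_e(\delta)=M_e^\delta$ and $F=\prod_ef_e$. Edges are counted with multiplicity.

**Lemma 4.** *Let $|\delta_0|\le1/4$, $|v|\le1$ and $\ln|F(\delta_0)|=\tilde O(L)$. Suppose that the zeros $z$ of $F(\delta_0+\zeta v)$ in $|\zeta|<1/4$ satisfy $\sum_z\sigma/|z|\lesssim L$. Put $\lambda_e=\nabla\ln f_e(\delta_0)$ and*
$$\varepsilon_e(\zeta)=\ln\Big|\frac{f_e(\delta_0+\zeta v)}{f_e(\delta_0)}\Big|-\mathrm{Re}(\zeta\,\lambda_e^Tv).$$
*Then:*

*(a) $\sum_e|\lambda_e^Tv|\lesssim\gamma L$.*

*(b) $\sum_e\sup_{|\zeta|\le4\sigma}\varepsilon_e\lesssim L$.*

*(c) The mean of $\sum_e|\varepsilon_e|$ over any circle of radius $1/(10\gamma)$ in $|\zeta|\le4\sigma$ is $\lesssim L$.*

*Proof.* Regard $f_e$ and $F$ as functions of $\zeta$. Since $|F|\le(5\gamma)^L$, Jensen's formula shows that there are $\tilde O(L)$ zeros $z$. This count does not use the assumption on $\sum\sigma/|z|$.

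Let $h_e=\ln|f_e|-\sum\ln|\zeta-z|$, where the sum is over those $z$ that are zeros of $f_e$. This function is harmonic in $|\zeta|<1/4$.

Take $|\zeta_0|\le1/8$, and let $U$ be the disc of radius $1/(10\gamma)$ about $\zeta_0$. In a scaling adapted to $\delta_0+\zeta_0v$, we have $|f_e|\le10\gamma$ on $U$. The gradient estimate for the harmonic functions $h_e-\ln10\gamma$ gives
$$\sum_e|\nabla h_e(\zeta_0)|\le C\gamma\ \underset{U}{\mathrm{mean}}\Big[L\ln10\gamma-\ln|F|+\sum_z\big|\ln|\zeta-z|\big|\Big].$$
The bracket is nonnegative. By subharmonicity, its integral over $|\zeta|<1/5$ is $\lesssim L$. Integrating over $\zeta_0$ and using interior estimates, we obtain
$$\sum_e\sup_{|\zeta|\le1/16}\big(|\nabla h_e|+|\nabla^2h_e|\big)\lesssim\gamma L.$$
This proves (a), because $|\lambda_e^Tv|\le|\nabla h_e(0)|+\sum1/|z|$.

For $|\zeta|\le4\sigma$,
$$\varepsilon_e=\sum\big[\ln|1-\zeta/z|+\mathrm{Re}(\zeta/z)\big]+O\big(\sigma^2\sup|\nabla^2h_e|\big).$$
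Each bracket is at most $8\sigma/|z|$. Its mean over the circle in (c) is at least $-\ln10\gamma-4\sigma/|z|$. This proves (b) and (c). $\square$

Call $\delta_0$ *flat* for the walk if $\ln L\lesssim1$, $\ln|F(\delta_0)|=\tilde O(L)$, and for some $B\lesssim1$
$$\ln|F(\delta_0+v)|\le\ln|F(\delta_0)|+BL|v|/\sigma\qquad(|v|\le\sigma/2).$$
At a flat point,
$$\Big\|\sum_e\lambda_e\Big\|_1\lesssim L\sqrt\gamma. \tag{5}$$
By Jensen's formula, in any direction there are at most $3BLt/\sigma$ zeros in $|\zeta|\le t$, for $t\le\sigma/6$. Summing a harmonic series gives $\sum\sigma/|z|\lesssim L$. So Lemma 4 applies in every direction.

### C. A cycle with many sensitive edges

**C1. Directions.** Apply Lemma 2 with $g=\gamma/2$. We can write $w^\alpha=(4/\gamma)\sum_\beta\delta^{\alpha\beta}y^\beta$, where
$$\delta_k^{\alpha\beta}=\frac\gamma4\cdot\frac{w_k^\alpha\,\overline{y_k^\beta}}{\sum_{\beta'}|y_k^{\beta'}|^2},\qquad |\delta^{\alpha\beta}|\le1,$$
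with $0/0=0$. Hence
$$y^\alpha=(4/\gamma)^2\sum_{\beta,\beta'}M\delta^{\alpha\beta}M\delta^{\beta\beta'}y^{\beta'}.$$
List the $r^2$ vectors $\delta^{\alpha\beta}/r^2$ as $v_p$. Then, in every scaling,
$$\max_p\|Mv_pM\|\ge\frac{\gamma^2}{16r^4}. \tag{6}$$

**C2. Holomorphic scalings.** This step uses the method of interpolation of families of norms [10]. On the torus $|\zeta_p|=1$, choose a measurable real diagonal matrix function $\phi$, with finitely many values, such that
$$\|e^{-\phi}M^{\sum\zeta_pv_p}e^\phi\|\le5\gamma.$$
Extend $\phi$ by the Poisson integral, one variable at a time. The inequality persists at each step. Indeed, adding the harmonic conjugate only inserts unitary factors, and the maximum principle then applies.

Pass to the scaling in which $\phi(0)=0$, and call it the *reference scaling*. Restricting to the coordinate axes gives diagonal holomorphic functions $\Phi_p$ with $\Phi_p(0)=0$ and
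$$\|\hat M_p(\zeta)\|\le5\gamma\quad(|\zeta|<1),\qquad \hat M_p=e^{-\Phi_p}M^{\zeta v_p}e^{\Phi_p}.$$
Let $\Psi_p=\Phi_p'(0)$. By Cauchy's estimate,
$$E_p=Mv_pM-[\Psi_p,M]\quad\text{satisfies}\quad\|E_p\|\le5\gamma.$$

For $e:l\to k$, put $\psi_e=\max_p|\Psi_{p,k}-\Psi_{p,l}|$. We have
$$\mathrm{Re}(\Phi_{p,k}-\Phi_{p,l})=\ln|f_e(\zeta v_p)|-\ln|\hat M_{p,e}(\zeta)|. \tag{7}$$
On the circle $|\zeta|=1/(10\gamma)$, both logarithms are at most $\ln10\gamma$ and have mean at least $\ln|M_e|$. The first Fourier coefficient of (7) therefore gives
$$\psi_e\le40\gamma\ln(10\gamma/|M_e|). \tag{8}$$

**C3. The cycle.** Put $t=c\gamma/r^4$ with $c$ small, and $a=2\ln^2(K\gamma)$. We claim that some cycle satisfies
$$\mathrm{mean}\big[\ln(|M_e|/5\gamma)+a\,\mathbf 1_{\psi_e\ge t}\big]>1. \tag{9}$$

Suppose not. By (P) there is a scaling $D$ in which $|M_e|\le C\gamma\exp(-a\mathbf 1_{\psi_e\ge t})$. Using (8), in the scaling $D^\theta$ with $0\le\theta\le1/2$ we have
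$$|M_e|\le C\gamma,\qquad \psi_e|M_e|\le C\gamma^2\exp(-a\theta\,\mathbf 1_{\psi_e\ge t}).$$
At $\theta=1/2$, the norms of $M$ and $E_p$ are thus at most $CK^2\gamma^2$. Take $\theta=1/(2\ln K\gamma)$. By the three-lines theorem, these norms are now at most $C\gamma$. Moreover, $\psi_e|M_e|\le C\gamma/K$ whenever $\psi_e\ge t$.

Let $\chi$ be a fixed smooth compactly supported function on $\mathbb C$, equal to 1 on the unit disc. Up to a matrix of norm $C\gamma$, the commutator $[\Psi_p,M]$ has entries $u\chi(u/t)M_{kl}$, where $u=\Psi_{p,k}-\Psi_{p,l}$. By Fourier inversion, this matrix is an integral of unitary conjugates of $M$ against a measure of mass at most $Ct$. Hence $\|Mv_pM\|\le C(t+1)\gamma$ for all $p$. This contradicts (6), and (9) is proved.

Call $e$ *marked* if $\psi_e\ge t$ and $|M_e|\ge5\gamma e^{-a}$ in the reference scaling. On the cycle in (9), the fraction of marked edges is at least $1/a$, and the mean of $\ln|M_e|$ is at least $-a$.

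For a marked edge, consider (7) on $|\zeta|=\sigma$, with the maximizing $p$. The positive part of the left side has mean at least $\sigma t/4$. The negative part of $\ln|\hat M_{p,e}|$ has mean at most $a$. So, in the reference scaling,
$$\underset{|\zeta|=\sigma}{\mathrm{mean}}\ \big(\ln|f_e(\zeta v_p)|\big)_+\ge\sigma t/8. \tag{10}$$

### D. From a long cycle to a cycle of length two

**D1. An extremal walk.** Put $a_1=a(a+\ln K+\ln5\gamma+1)$. Over all closed walks and all $|\delta|\le\sigma$, maximize
$$Q=\frac1L\ln|F(\delta)|+a_1\cdot(\text{fraction of marked edges})-\ln L-\frac{2a_1|\delta|}{\sigma}.$$
The maximum exists. The cycle from C3, with $\delta=0$, shows that it is at least $\ln5\gamma+1$. The first term is always at most $\ln5\gamma$.

So the maximizing walk has a marked fraction of at least $1/a_1$, and $\ln L\le a_1$. The maximizing point $\delta_0$ satisfies $|\delta_0|\le\sigma/2$ and is flat.

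**D2. Many gradients are large.** Work in the reference scaling, and put $A_e=\ln|f_e(\delta_0)|$. Apply Lemma 4(b) on the lines from $\delta_0$ to the points $\zeta v_p$, and average over $|\zeta|=\sigma$. By (10), marked edges satisfy
$$\sigma t/8\le(A_e)_++2\sigma\|\lambda_e\|_1+b_e.$$
Next apply Lemma 4(c) with $v=-\delta_0/\sigma$, on the circle centred at $\zeta=\sigma$. There $|f_e|\le10\gamma$, so
$$A_e\le\ln10\gamma+\sigma\|\lambda_e\|_1+b'_e.$$
The errors $b_e,b_e'$ are nonnegative, with total $\lesssim L$. Hence all but $\tilde O(L/\sqrt\gamma)$ of the marked edges have $\|\lambda_e\|_1\gtrsim\gamma$.

**D3. Supports overlap only locally.** Let $S_e=\{j:|\lambda_{e,j}|\ge1/K\}$. Suppose that $j\in S_e\cap S_{e'}$, where $e:l\to k$ and $e':l'\to k'$ occupy different positions on the walk.

Replace these two edges by $l\to j\to k'$ and $l'\to j\to k$. This gives two closed walks of lengths $L_1+1$ and $L_2+1$, where $L_1,L_2$ are the two distances between $e$ and $e'$ along the walk. Their total weight at $\delta_0$ is $F\lambda_{e,j}\lambda_{e',j}$, and at most two marks are lost.

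Neither new walk has a larger value of $Q$. Adding these two inequalities, weighted by length, gives
$$L\ln L-\sum_{i=1,2}(L_i+1)\ln(L_i+1)\lesssim1.$$
Since $\ln L\lesssim1$, it follows that $\min(L_1,L_2)\le R$, for some $1\le R\lesssim1$.

**D4. A sensitive edge on a short walk.** Pass to a scaling adapted to $\delta_0$, and put $N=M^{\delta_0}$. Call a position *regular* if all edges within distance $R$ have weight of modulus at least $e^{-B_1}$. By Markov's inequality, we can choose $B_1\lesssim1$ so that at most $L/(4a_1)$ positions are irregular.

By (5), the sum of $|\lambda_{e,j}|$ over the pairs for which $j$ belongs to $S_e$ alone is $\lesssim L\sqrt\gamma$. Combining this with D2 and D3, we find $\gtrsim L$ regular positions $e$, each with a partner $e'\ne e$ within distance $R$, such that
$$\sum_{j\in X_e}|\lambda_{e,j}|\gtrsim\gamma,\qquad X_e=S_e\cap S_{e'}.$$
Keep $\gtrsim L$ of them at mutual distances greater than $R$. Their sets $X_e$ are disjoint.

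Let $u_e$ have entries $\bar\lambda_{e,j}/|\lambda_{e,j}|$ on $X_e$ and zero elsewhere. Apply Lemma 4(b) at $\delta_0+\sum\zeta_eu_e$, where the $\zeta_e$ are independent and uniform on $|\zeta|=\sigma$. For each $e$, use subharmonicity in the variables other than $\zeta_e$. We find an $e$ for which the positive part of
$$\ln|f_e(\delta_0+\zeta u_e)/f_e(\delta_0)|-\mathrm{Re}(\zeta\lambda_e^Tu_e)$$
has mean $\lesssim1$ on $|\zeta|=\sigma$. The function itself has nonnegative mean, so its modulus has mean $\lesssim1$. Hence some $w=\zeta u_e$ satisfies $\ln|N^w_{kl}|\gtrsim\sqrt\gamma$.

There are two cases.

- If $e'$ precedes $e$, use $N^w=N+NwN^w$. It gives $j\in X_e$ with $\ln|N^w_{jl}|\gtrsim\sqrt\gamma$. The edge $l\to j$ lies on the closed walk $l\to j\to k'\to\dots\to l$.
- If $e'$ follows $e$, use $N^w=N+N^wwN$. It gives such an edge $j\to k$ on the closed walk $j\to k\to\dots\to l'\to j$.

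In both cases the walk has length at most $R+1$. By regularity, and since $j\in S_e\cap S_{e'}$, all its weights at $\delta_0$ have modulus $e^{\tilde O(1)}$.

**D5. Contracting the return path.** Keep the sensitive edge, and contract the other edges in pairs $m\to j\to i$. If $N$ is the current matrix and the $j$-th coordinate of the base point is increased by $\zeta$, then $N_{im}$ becomes
$$\frac{N_{im}+\zeta(N_{ij}N_{jm}-N_{im}N_{jj})}{1-\zeta N_{jj}}.$$
On the circle $|\zeta|=1/(100R\gamma)$, the geometric mean of its modulus is at least $|\zeta N_{ij}N_{jm}|/2$. The geometric means of the other weights do not decrease. So for a suitable $\zeta$, the contraction costs at most a factor $200R\gamma$ in the product.

The base point moves by less than $1/(10\gamma)$ in total, and ends at a point $\delta_2$. Rename the sensitive edge $l\to k$. Put $f=M^\delta_{kl}$, $g=M^\delta_{lk}$ and $\delta_1=\delta_0+w$. Since $|f(\delta_2)|\le10\gamma$,
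$$\ln|fg(\delta_2)|=\tilde O(1),\qquad \ln|f(\delta_1)g(\delta_2)|\gtrsim\sqrt\gamma. \tag{11}$$

Maximize $\ln|fg(\delta)|-a_2|\delta-\delta_2|/\sigma$ over $|\delta-\delta_2|\le\sigma$, with $a_2\lesssim1$ large enough. The maximizer $\delta_3$ is flat for the walk $l\to k\to l$.

Let $\lambda(v)=\nabla\ln f(\delta_3+v)$, $\lambda=\lambda(0)$ and $\lambda'=\nabla\ln g(\delta_3)$. Lemma 4, (5) and (11) give
$$\gamma\lesssim\|\lambda\|_1\lesssim\gamma,\qquad \|\lambda+\lambda'\|_1\lesssim\sqrt\gamma.$$

By flatness, $fg$ has no zeros in a polydisc of radius $\gtrsim\sigma$ about $\delta_3$. Put $\|E\|_*=\max_{|u|,|v|\le1}|u^TEv|$. Lemma 4(b), the Borel–Carathéodory inequality and Cauchy's estimates give $\sigma_1\gtrsim\sigma$, $\sigma_1\le\sigma$, such that
$$\|\nabla^2\ln f(\delta_3)\|_*,\ \|\nabla^2\ln g(\delta_3)\|_*\lesssim\gamma, \tag{12}$$
$$\|\lambda(v)-\lambda\|_1\lesssim\sqrt\gamma,\qquad \ln|fg(\delta_3+v)|=\tilde O(1)\qquad(|v|\le\sigma_1). \tag{13}$$

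### E. Three sets of blocks

**E1. A Cauchy kernel.** Pass to a scaling adapted to $\delta_3$, and now put $N=M^{\delta_3}$. Let
$$y_j=N_{jl},\qquad z_j=N_{kj}/N_{kl},\qquad y'_j=N_{jk},\qquad a_{ij}=z_iN_{ij}y_j.$$
Then $\lambda_j=y_jz_j$. Call $m(X)=\sum_{j\in X}|\lambda_j|$ the *mass* of $X$.

Discard the indices with $|\lambda_j|<1/K$ or $|\lambda'_j/\lambda_j+1|>\gamma^{-1/4}$. Their mass is $\lesssim\gamma^{3/4}$. For the others, $|y_j|$, $|z_j|$ and $|y'_j|$ are $e^{\tilde O(1)}$. By the pigeonhole principle, there are a set $X$ with $m(X)\gtrsim\gamma$ and a number $\tau\ne0$ such that, on $X$:

- $|y_j/z_j|$ varies by at most a factor 2;
- $t_j=y'_j/(\tau y_j)$ satisfies $|t_j-1|\le1/4$.

By Cauchy–Schwarz,
$$\|(a_{ij})_{i,j\in Y}\|_*\le10\gamma\,m(Y)\qquad(Y\subset X). \tag{14}$$

Write $\approx$ for equality of matrices on $X\times X$ up to $\tilde O(\gamma^{7/4})$ in $\|\cdot\|_*$. The Hessian of $\ln f$ is $a_{ij}+a_{ji}-\lambda_i\lambda_j$. The Hessian of $\ln g$ has the same form, with $\lambda'$ in place of $\lambda$ and $(\lambda_i'/\lambda_i)(t_j/t_i)a_{ij}$ in place of $a_{ij}$. So (12) and (14) give
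$$a_{ij}+a_{ji}\approx\lambda_i\lambda_j,\qquad t_j^2a_{ij}+t_i^2a_{ji}\approx-t_it_j\lambda_i\lambda_j.$$
Eliminate $a_{ji}$ and divide by $t_i+t_j$. This division is bounded in $\|\cdot\|_*$, as the power series in $t_i-1$ and $t_j-1$ shows. We obtain
$$(t_i-t_j)a_{ij}\approx t_i\lambda_i\lambda_j. \tag{15}$$

Suppose the points $t_j$, $j\in Y$, lie in a disc of radius $2s$. Then (14) and (15) give $m(Y)\le Cs\gamma+\tilde O(\gamma^{7/8})$. Choose $s\gtrsim1$, $s\le1$, so that this is at most $m(X)/4$.

Now split $X$ into $\tilde O(1)$ cells in which $t_j$ varies by at most $s/100$. Choose the heaviest cell, remove all indices whose $t_j$ lie within $2s$ of one of its points, and repeat twice. We get sets $X_1,X_2,X_3$ of mass $\gtrsim\gamma$ whose images under $j\mapsto t_j$ are at mutual distances at least $s$.

Between two of these sets we may divide (15) by $t_i-t_j$, again by a power series. Thus
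$$E_{ij}=a_{ij}-\frac{t_i\lambda_i\lambda_j}{t_i-t_j}\quad\text{has}\quad\|E\|_*\lesssim\gamma^{7/4}\quad\text{on }X_\alpha\times X_\beta,\ \alpha\ne\beta. \tag{16}$$

**E2. Removing exceptional indices.** The next lemma rests on the logarithmic bound for triangular truncation [11].

**Lemma 5.** *Let $\Theta$ be holomorphic on $|v|<r$ with values in $\mathbb C^K$, with $\Theta(0)=0$ and $\|\Theta\|_1\le b$. Let the sets $Y(i)$ be totally ordered by inclusion. If $|v|\le cr/\ln2K$, then*
$$\sum_i\sup_{|\zeta|\le1}|\Theta_i(\zeta v\mathbf 1_{Y(i)})|\le b.$$

*Proof.* There are integers $m_i,n_j\in[0,K+1]$ such that $j\in Y(i)$ exactly when $m_i\le n_j$. Using the Dirichlet kernel, write this indicator as $\int e^{\mathrm i(m_i-n_j)\theta}d\mu(\theta)$ with $\|\mu\|\le C\ln2K$. By polarization, the degree-$n$ term of $\Theta$ comes from an $n$-linear map of norm at most $b(3/r)^n$. Substitute the integral into each argument. This term contributes at most $b(3\|\mu\||v|/r)^n\le b2^{-n}$. $\square$

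Start with $Y_\beta=X_\beta$. Let $v^\beta$ have entries $\bar\lambda_j/|\lambda_j|$ on the current set $Y_\beta$ and zero elsewhere. Put $\sigma_2=c\sigma_1/\ln2K$. Delete, one at a time, any $i\in Y_\alpha$ that fails one of the following conditions for some $\beta\ne\alpha$:
$$|(Ev^\beta)_i|\le\gamma^{7/8}|\lambda_i|,\qquad \sup_{|\zeta|\le\sigma_2}|\lambda_i(\zeta v^\beta)-\lambda_i|\le|\lambda_i|/2. \tag{17}$$
Apply Lemma 5 to (13) and (16), taking for $Y(i)$ the set $Y_\beta$ at the moment when $i$ is deleted. The total deleted mass is $\lesssim\gamma^{7/8}$. So the final sets have mass $\gtrsim\gamma$, and all their elements satisfy (17).

**E3. Each set separates the other two.** Let $i,i'$ lie in two different final sets. Let $Y_\beta$ be the third set, and put $v=v^\beta$. Let $p_i$ be the logarithmic derivative of $N^{\zeta v}_{il}$ at $\zeta=0$. By (17),
$$p_i=\frac1{\lambda_i}\sum_ja_{ij}v_j=\sum_{j\in Y_\beta}\frac{|\lambda_j|\,t_i}{t_i-t_j}+O(\gamma^{7/8}).$$
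Hence
$$p:=p_{i'}-p_i=\sum_{j\in Y_\beta}\frac{|\lambda_j|\,t_j(t_i-t_{i'})}{(t_i-t_j)(t_{i'}-t_j)}+O(\gamma^{7/8}).$$
The terms have almost the same argument, and moduli at least $s|\lambda_j|$. Therefore
$$|p|\gtrsim\gamma. \tag{18}$$
Since $p_i=\sum_jN_{ij}v_jy_j/y_i$, it also follows that some entry of $N$ between two different sets has modulus $e^{\tilde O(1)}$.

By (13) and (17), the product along $l\to i\to k\to l$ at $\delta_3+\zeta v$ has modulus $e^{\tilde O(1)}$ for $|\zeta|\le\sigma_2$. Its $\tilde O(1)$ zeros in $|\zeta|<1/4$ lie outside this disc, so Lemma 4 applies. With Harnack's inequality we get $|p_i|\lesssim\gamma$ and, for $|\zeta|\le\sigma_2/2$,
$$|N^{\zeta v}_{il}|=|e^{p_i\zeta}|\,e^{\tilde O(1)},\qquad |N^{\zeta v}_{ki}N^{\zeta v}_{lk}|=|e^{-p_i\zeta}|\,e^{\tilde O(1)}. \tag{19}$$
The same holds for $i'$.

### F. Changing the frequency

Let $n\lesssim1$ be a large integer, to be fixed below, and put $\eta=\gamma^{-n/4}$. At $\omega_0$, the largest modulus of an entry of $G^{\delta_3}(\mathrm i\omega)$ between two different sets $Y_\alpha$ exceeds $\eta$. This modulus tends to zero as $\omega\to\infty$.

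Choose $\omega$ at which it equals $\eta$, and put $\Gamma=G^{\delta_3}(\mathrm i\omega)$. Let $|\Gamma_{ii'}|=\eta$ be such a largest entry, and take $v$ and $p$ as in E3. Define
$$\varphi(\zeta)=\Gamma^{\zeta v}_{ii'}/\Gamma_{ii'}.$$
The $\tilde O$ bounds in (20) and (21) do not depend on $n$.

Apply (H2) to the walk $l\to i'\to i\to k\to l$. Use the frequency $\omega$ on the edge $i'\to i$ and $\omega_0$ on the others. By (19),
$$|\varphi(\zeta)e^{p\zeta}|\le e^{\tilde O(1)}/\eta\qquad(|\zeta|\le\sigma_2/2). \tag{20}$$

For $j,j'\in Y_\beta$, (H2) likewise bounds $|\Gamma^{\zeta v}_{jj'}|\cdot|N^{\zeta v}_{j'l}N^{\zeta v}_{kj}N^{\zeta v}_{lk}|$ by $e^{\tilde O(1)}$. The second factor is $e^{\tilde O(1)}$ at $\zeta=0$, and at most $(10\gamma)^3$ on $|\zeta|=1/(10\gamma)$. So $(\ln|\Gamma^{\zeta v}_{jj'}|)_+$ has mean $\lesssim1$ on that circle. By subharmonicity, it is $\lesssim1$ throughout $|\zeta|\le1/(20\gamma)$.

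Now use the identity
$$\Gamma^{\zeta v}=\Gamma+\zeta\,\Gamma v\Gamma+\zeta^2\,\Gamma v\Gamma^{\zeta v}v\Gamma$$
and the bounds $|\Gamma_{ij}|,|\Gamma_{ji'}|\le\eta$ for $j\in Y_\beta$. Since $|p|\lesssim\gamma$, we get
$$|\varphi(\zeta)e^{p\zeta}-e^{p\zeta}|\le e^{\tilde O(1)}\eta\qquad(|\zeta|\le1/(20\gamma)). \tag{21}$$

Estimate the $n$-th Taylor coefficient of $e^{p\zeta}$ by (20) and (21). For some $B_2\lesssim1$ independent of $n$,
$$\frac{|p|^n}{n!}\le e^{B_2}\Big[\gamma^{n/4}(2/\sigma_2)^n+\gamma^{-n/4}(20\gamma)^n\Big].$$
Take $n\ge B_2$. Then $|p|\lesssim\gamma^{3/4}$, which contradicts (18). Hence $\gamma\lesssim1$, and Theorem 2 follows. $\blacksquare$

## 4. Applications

### Application, I: The worst-case gap

**Corollary 1.** *Let $\vartheta(K)$ be the supremum of $\rho_T/\rho_F$ over all systems (S[ρ]) with at most $K$ blocks and $\rho_F<\infty$. For large $K$,*
$$c\sqrt{\frac{\ln K}{\ln\ln\ln K}}\le\vartheta(K)\le C(\ln K)^C.$$
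*The lower bound also holds for the suprema of $\rho_T/\rho_L$ and $\rho_T/\rho_C$.*

*Proof.* In Theorem 1, $q=O(\ln 2S)$. Take the largest $S$ with $q^S\le K$. The upper bound is Theorem 2. $\square$

### Application, II: Approximating the true radius by one LMI

**Corollary 2.** *Suppose that the blocks are $1\times1$ and that one of the following holds:*

- *$G^T=G$ or $G^T=-G$;*
- *$G$ is invariant under a transitive group of permutations of the blocks.*

*Then*
$$\rho_C\le\rho_T\le C(\ln2K)^C\rho_C.$$
*For the class $G^T=-G$, the factor cannot be replaced by $C(\ln2K)^\kappa$ with $\kappa<1/2$.*

*Proof.* In both cases $D=I$ is optimal at every frequency. In the first case this is (3). In the second, average $\ln D$ over the group: by the three-lines theorem, $\ln\|DMD^{-1}\|$ is convex in $\ln D$. Thus $\rho_C=\rho_F$, and Theorems 1 and 2 apply. $\square$

Two questions remain open. One is the exact exponent in Corollary 1. The other is whether Corollary 2 holds without a symmetry assumption.
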